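# The rate of convergence of a feasible direction interior point algorithm for nonlinear semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract** The convergence theory of the feasible direction interior point algorithm of Aroztegui, Herskovits, Roche and Bazán requires the multiplier estimate to commute with the constraint matrix. We determine what this requirement costs. Under compactness and regularity assumptions, a sequence converging to a nondegenerate solution has objective error $O(1/k)$ for every bounded commuting update. No such update achieves a better worst-case exponent, even on linear problems of order two. For constant matrices, a scalar multiplier estimate and a generic spectrum, we find a threshold between linear and polynomial convergence. Below the threshold we compute the exact exponent on an open set of starting points. It is governed by a 2:1 resonance with the eigenvalues of the Lagrange multiplier. On the problems of order two, a noncommuting update with a small quasi-Newton matrix is locally three-step quadratically convergent.

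**Keywords** semidefinite programming, feasible directions, interior-point methods, rate of convergence, jamming.

## 1 Introduction

We consider the problem

$$\min_x f(x)\quad\text{s.t.}\quad x\in\mathbb R^n,\ G(x)\preccurlyeq0,\tag{1}$$

where $f$ is real valued and $G$ takes values in the space $\mathbb S^m$ of symmetric matrices.

The feasible direction interior point algorithm was developed for scalar constraints by Herskovits [5], and a superlinearly convergent relative is given in [11]. Aroztegui, Herskovits, Roche and Bazán [2] extended it to (1). Related methods treat equality constraints [7], [12] and second-order cones [3]. These extensions come with global convergence theorems, but we know of no rate for the algorithm of [2]. Superlinear convergence is known for primal-dual methods that follow a barrier path [10], [14].

The closest negative results are due to Muramatsu [8] and to Muramatsu and Vanderbei [9]. They show that affine scaling methods can converge to nonoptimal points of nondegenerate semidefinite programs. It is also known that discretizations of Lyapunov and Riccati equations can lose positive definiteness [4].

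The theory in [2] assumes that the multiplier estimate $\Lambda$ commutes with $G(x)$, a condition that is empty for scalar constraints. The experiments there take 40 to 471 iterations with $\Lambda=\mu I$, and 12 to 26 with a noncommuting rule. This suggests a question: *how fast can the algorithm be when $\Lambda$ commutes with $G(x)$?* We obtain the following answers.

- With a compact level set of regular points, convergence to a nondegenerate solution has objective error $O(1/k)$ for every bounded commuting update (Theorem 1).
- Let $\Lambda=\mu I$ and let the quasi-Newton matrix $B$ be constant. Suppose that the multiplier has positive eigenvalues $z_1<\dots<z_p$, $p\ge2$, with no sum $z_i+z_j$ equal to $4z_1$, and that the slowest mode of the iteration is not tangential. If $z_2<2z_1$, then on an open set of starting points
$$f(x^k)-f(x^*)\asymp k^{-z_1/\min_j|z_j-2z_1|}.$$
When $B$ and $\mu$ are scaled by a large common factor, and outside a set of starting points of density zero, convergence is polynomial for $z_2<2z_1$ and linear for $z_2>2z_1$. Theorem 2 also covers a tangential slowest mode.
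- On some linear problems of order two, all commuting updates with given bounds are sublinear from one open set of starting points, and we find the best exponent (Theorem 3). The noncommuting rule of [2], with small $B$, needs only $O(\log\log(1/\epsilon))$ iterations there to reach accuracy $\epsilon$ (Theorem 4).

The mechanism is as follows. For $\Lambda=\mu I$, a step of length $t$ multiplies the entry $X_{ij}$ of the active slack block by about $1-t(z_i+z_j)/2\mu$. An arithmetic mean exceeds a geometric mean, so $X_{12}^2/X_{11}X_{22}$ grows at every step. Feasibility keeps this ratio below one, and the deflection towards the interior may be too weak to compensate.

In particular, the step lengths can tend to zero. This contradicts Proposition 2 of [2], on which the global convergence proof of that paper rests. Theorem 1 gives a proof that does not use it.

Sections 2 and 3 contain preliminaries and the algorithm. Section 4 proves the upper bound, Section 5 treats constant matrices, and Section 6 compares updating rules.

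## 2 Notation and basic concepts

### 2.1 Notation

We write $S=-G$ and $M\circ M'=\frac12(MM'+M'M)$. Norms are Euclidean or Frobenius, and $DG(x)^*$ is the adjoint of $DG(x)$. The letters $c,C$ denote positive constants, and $\asymp$ means that the ratio of the two sides lies between such constants (for large $k$, in the case of sequences). For step lengths $t_k\in(0,1]$ and numbers $a_i$, put

$$\tau_k=\sum_{l<k}t_l,\qquad \pi_k(a)=\prod_{l<k}(1-at_l),\qquad a_{ij}=\tfrac12(a_i+a_j).$$

### 2.2 Definitions

Let $\psi(x,\Lambda)=(\nabla f(x)+DG(x)^*\Lambda,\ \Lambda\circ G(x))$. A feasible point is *stationary* if $\psi(x,\Lambda)=0$ for some $\Lambda$. An eigenbasis of $G(x)\preccurlyeq0$ shows that $\Lambda G(x)=0$ in that case. A feasible point is *regular* if every symmetric form on $\ker G(x)$ is the restriction of some $DG(x)h$.

**Definition 1** A regular stationary point $x^*$ with multiplier $\Lambda^*$ is a *nondegenerate solution* if strict complementarity and second order sufficiency hold, in the following form (see [13]). In some orthonormal basis $S(x^*)=\operatorname{diag}(s_i)$ and $\Lambda^*=\operatorname{diag}(z_i)$, with $s_i=0<z_i$ for $i\le p$ and $z_i=0<s_i$ for $i>p$. Moreover, writing $[h]=DG(x^*)h$, the form

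$$Q(h,h')=h^\top\mathcal Hh'+{\sum}'\,\frac{z_i+z_j}{s_i+s_j}[h]_{ij}[h']_{ij}\tag{2}$$

is positive definite on $\mathcal T=\{h:[h]_{ij}=0\text{ for }i,j\le p\}$. Here $\mathcal H$ is the Hessian of the Lagrangian, and $\sum'$ runs over the pairs with $s_i+s_j>0$.

**Definition 2** A set of strictly feasible points has *density one* at $x^*$ if it fills a fraction tending to one of the feasible part of a ball shrinking to $x^*$.

### 2.3 Some technical results

In the first two lemmas, $\sum t_k=\infty$ and $\sum t_k^2<\infty$.

**Lemma 1** *Let $y_{k+1}=(1-at_k)y_k+t_kh_ke^{-b\tau_k}$, with $a,b>0$ and $h_k$ bounded.*

*(i) If $a<b$, then $y_ke^{a\tau_k}$ has a limit $\Phi$, and*
$$y_ke^{a\tau_k}=\Phi\prod_{l\ge k}\frac{e^{-at_l}}{1-at_l}+O(e^{-(b-a)\tau_k}).$$

*(ii) If $a>b$, then $(a-b)y_ke^{b\tau_k}$ is bounded, with limit points in $[\liminf h_k,\limsup h_k]$.*

*Proof* Start at an index beyond which $at_l<1/2$. The product of the factors $1-at_l$ is then asymptotic to a multiple of $e^{-a\tau_k}$. For (i), divide by this product and sum from $k$ to infinity, using $\sum_{l\ge k}t_le^{-(b-a)\tau_l}=O(e^{-(b-a)\tau_k})$. The sequence in (ii) satisfies $\hat y_{k+1}=(1-t_k')\hat y_k+t_k'(h_k+o(1))$ with $t'_k\sim(a-b)t_k$. □

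**Lemma 2** *Let $0<a_1<\dots<a_J$ and $R_k=\sum_{l\ge k}t_l^2$. For large $k$, the matrix with entries $\mathcal K_{ij}=\prod_{l\ge k}e^{-a_{ij}t_l}/(1-a_{ij}t_l)$ satisfies $\mathcal K\succcurlyeq cR_k^{J-1}I$.*

*Proof* Put $y_{il}=a_it_l/(2-a_it_l)$. Then
$$1-a_{ij}t_l=(1-a_it_l/2)(1-a_jt_l/2)(1-y_{il}y_{jl}).$$
Hence $\mathcal K=\Theta\mathcal K'\Theta$, where $\Theta\succcurlyeq I$ is diagonal and $\mathcal K'_{ij}=\prod_{l\geq k}(1-y_{il}y_{jl})^{-1}$. Let $g_{ij}=R_k^{-1}\sum_{l\geq k} y_{il}y_{jl}$. Comparing power series and using Schur's product theorem [6], we get
$$\mathcal K'\succcurlyeq\big(e^{R_kg_{ij}}\big)_{ij}\succcurlyeq R_k^{J-1}\Big(\sum_{q<J}g_{ij}^q/q!\Big)_{ij}.$$
Since $g_{ij}\to a_ia_j/4$, the last matrix has a positive definite limit, by Vandermonde's determinant. □

The next lemma describes a step accepted by backtracking with ratio $\nu\in(0,1)$.

**Lemma 3** *Let $\delta,\varepsilon,g,\hat t>0$. Suppose that $\phi(\hat t)>0\ge\phi(\hat t/\nu)$ and*
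$$|\phi(t)-(\delta+\varepsilon t-gt^2)|\le\tfrac{\nu^2}{32}(\delta+\varepsilon t+gt^2)\qquad\text{for }t=\hat t,\ \hat t/\nu.$$
*Then*
$$\phi(\hat t)\le\Big(1-\frac{\nu^2}{16}\Big)\delta+\frac{4\varepsilon^2}g,\qquad \hat t\ge\frac{\nu\varepsilon}{2g},\qquad \hat t^2\le\frac{8\delta}g+\frac{16\varepsilon^2}{g^2}.$$

*Proof* The inequality at $\hat t/\nu$ gives $2g\hat t^2\ge\nu^2\delta+\nu\varepsilon\hat t$. At $\hat t$,
$$0<\phi(\hat t)\le(1+\tfrac{\nu^2}{32})\delta+2\varepsilon\hat t-\tfrac12g\hat t^2\le(1+\tfrac{\nu^2}{32})\delta+4\varepsilon^2/g-\tfrac14g\hat t^2.$$
The three claims follow. □

## 3 Description of the algorithm

Given a strictly feasible $x$ and positive definite matrices $B$ and $\Lambda$, consider the linear system

$$Bd+DG(x)^*\bar\Lambda=-\nabla f(x),\tag{3}$$
$$\Lambda\circ(DG(x)d)+G(x)\circ\bar\Lambda=-\rho\Lambda.\tag{4}$$

Its solution has the form $(d,\bar\Lambda)=(d_0,\Lambda_0)+\rho(d_1,\Lambda_1)$.

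**Assumption 1** The functions $f$ and $G$ are $C^3$. The feasible points with $f\le\bar f$ form a compact set $\Omega_0$, all of whose points are regular. The starting point lies in $\Omega_0$ and is strictly feasible.

**Assumption 2** There are positive constants with $b^II\preccurlyeq B\preccurlyeq b^SI$ and $\lambda^II\preccurlyeq\Lambda\preccurlyeq\lambda^SI$ at all iterations.

**Assumption 3** At all iterations, $\Lambda$ commutes with $G(x)$.

An updating rule is *admissible* if it satisfies Assumptions 2 and 3. These are the rules covered by [2]. That paper asks for less smoothness and states regularity only at Karush-Kuhn-Tucker points, although its bounds on the directions use regularity throughout $\Omega_0$.

### 3.1 The statement of the algorithm

Fix $\xi,\eta,\nu\in(0,1)$ and $\varphi>0$.

**Step 1.** Compute $d_0$ and $d_1$, and stop if $d_0=0$. Put $\Gamma=-\nabla f(x)^\top d_0$. Let $\rho$ be the largest number with $\rho\le\varphi\|d_0\|^2$ and $\rho\,\nabla f(x)^\top d_1\le(1-\xi)\Gamma$. Put $d=d_0+\rho d_1$.

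**Step 2.** Let $t$ be the largest of $1,\nu,\nu^2,\dots$ for which $G(x+td)\prec0$ and the Armijo condition $f(x+td)\le f(x)+\eta t\nabla f(x)^\top d$ holds.

**Step 3.** Replace $x$ by $x+td$, update $B$ and $\Lambda$, and repeat.

We consider infinite sequences $x^k$, with steps $t_k$ and values $f_k=f(x^k)$.

## 4 Global convergence

Assumptions 1 to 3 hold in this section. The constants in the two lemmas do not depend on the admissible rule.

**Lemma 4** *The operator in (3)–(4) has a uniformly bounded inverse, $\rho\asymp\|d_0\|^2$ and $\|d\|=O(\|d_0\|)$. The Armijo condition holds for all $t\le c$, and the accepted step satisfies $t\ge c\|d_0\|^2/\Gamma$.*

*Proof* By [2, Theorem 1], the operator is nonsingular at a regular feasible point whenever $B,\Lambda\succ0$ and $\Lambda$ commutes with $G(x)$. The possible triples $(x,B,\Lambda)$ form a compact set, so the inverse is bounded.

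Define $Y=Y_0+\rho Y_1$ by $\Lambda Y+Y\Lambda=\bar\Lambda$. In a common eigenbasis of $S=S(x)$ and $\Lambda$, with eigenvalues $s_i$ and $\lambda_i$, one checks that (4) is equivalent to

$$DS(x)d=\rho I-SY-YS.\tag{5}$$

Multiplying (3), with $\rho=0$, by $d_0$ gives
$$\Gamma=d_0^\top Bd_0+\sum_{i,j}(\lambda_i+\lambda_j)(s_i+s_j)(Y_0)_{ij}^2\ge b^I\|d_0\|^2+4\lambda^I\operatorname{tr}(Y_0SY_0).$$
As $d_1$ is bounded, $\rho\asymp\|d_0\|^2$ and $\|d\|=O(\|d_0\|)$. Also $\nabla f^\top d\le-\xi\Gamma$ and $\|d\|^2\le C\Gamma$, which gives the claim on the Armijo condition.

Finally, $\operatorname{tr}(YSY)\le2\operatorname{tr}(Y_0SY_0)+C\rho^2\le C\Gamma$. By (5),
$$S(x+td)=(I-tY)S(I-tY)+t\rho I-t^2YSY+O(t^2\|d\|^2)\succcurlyeq t(\rho-Ct\Gamma)I.$$
So every $t<\min(1,\rho/C\Gamma)$ is feasible. Since $\|d_0\|^2/\Gamma$ is bounded, the step bound follows. □

**Lemma 5** *Near a nondegenerate solution $x^*$, with $u=x-x^*$, we have $\|d_0\|\asymp\|u\|$ and $\bar\Lambda=\Lambda^*+O(\|u\|)$.*

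*Proof* The derivative of $\psi$ at $(x^*,\Lambda^*)$ is nonsingular. This is known [1], [14], and the argument is short. If $(h,M)$ is in its kernel, then $(z_i+z_j)[h]_{ij}=(s_i+s_j)M_{ij}$ and $\mathcal Hh+DG(x^*)^*M=0$. Hence $h\in\mathcal T$ and $Q(h,h)=0$. So $h=0$, and $M=0$ by regularity.

The pair $(d_0,\Lambda_0-\Lambda^*)$ solves (3)–(4) with right hand side $-\psi(x,\Lambda^*)=O(\|u\|)$, so it is $O(\|u\|)$. Also $\psi(x,\Lambda_0)=O(\|d_0\|)$, and the inverse function theorem gives $\|u\|=O(\|d_0\|)$. □

**Theorem 1** *Under Assumptions 1 to 3, $f_k-f_{k+1}\ge c\|d_0^k\|^2$, and every accumulation point is stationary. If $x^k$ converges to a nondegenerate solution $x^*$, then $f_k-f(x^*)=O(1/k)$.*

*Proof* The decrease is at least $\eta\xi t_k\Gamma\ge c\|d_0^k\|^2$. Hence $d^k_0\to0$ and $\psi(x^k,\Lambda_0^k)\to0$, with $\Lambda^k_0$ bounded. In the second case, $E_k=f_k-f(x^*)\le C\|d_0^k\|$ by Lemma 5. Thus $E_{k+1}\le E_k-cE_k^2$. □

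## 5 Local convergence with constant matrices

In this section $B$ is constant, $\Lambda=\mu I$, and Assumption 1 holds. Let $x^*$ be a nondegenerate solution with $f(x^*)<\bar f$ and $p\ge2$. Put $u=x-x^*$, $a_i=z_i/\mu$ for $i\le p$, and $\Delta=\operatorname{diag}(a_1,\dots,a_p)$.

### 5.1 The reduced iteration

The field $d_0(x)$ is $C^2$ near $x^*$, so $d=-Au+O(\|u\|^2)$ for some matrix $A$.

**Lemma 6** *The eigenvalues of $A$ are the numbers $a_{ij}$, $i\le j\le p$, together with the eigenvalues $0<\kappa_1\le\kappa_2\le\dots$ of $Q$ on $\mathcal T$ relative to the inner product*
$$Q_B(h,h')=h^\top Bh'+{\sum}'\frac{2\mu}{s_i+s_j}[h]_{ij}[h']_{ij}.$$

*Proof* Differentiate (3)–(4), with $\rho=0$, at $x^*$ in a direction $h$. If $M$ is the derivative of $\Lambda_0$, then
$$BAh=\mathcal Hh+DG(x^*)^*M,\qquad 2\mu[Ah]_{ij}=(z_i+z_j)[h]_{ij}-(s_i+s_j)M_{ij}.$$
The entries with $i,j\le p$ show that $\mathcal T$ is invariant and, by regularity, that the eigenvalues on the quotient are the $a_{ij}$. Eliminating the other entries of $M$ gives $Q_B(h',Ah)=Q(h',h)$ on $\mathcal T$. □

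Let $\sigma$ and $\alpha$ be the smallest and largest eigenvalues of $A$. Put $\kappa_1=\infty$ if $\mathcal T=\{0\}$.

**Assumption 4** We have $a_1<\dots<a_p$, $\kappa_1\ne a_1$, and $a_{ij}\ne2\sigma$ for all $i,j$.

Then $\sigma=\min(a_1,\kappa_1)$ is a semisimple eigenvalue. Fix a linear form $\ell\neq0$ with $\ell(Ah)=\sigma\ell(h)$, and define
$$J=\#\{i:a_i<2\sigma\},\qquad\beta=\min_i|a_i-2\sigma|.$$

Split $S(x)$ into blocks of orders $p$ and $m-p$, indexed by 0 and 1. Let $X(x)=S_{00}-S_{01}S_{11}^{-1}S_{10}$. Near $x^*$, strict feasibility means $X\succ0$. The derivative $DX(x^*)$ is onto, and
$$f(x)-f(x^*)=\textstyle\sum_iz_iX_{ii}+O(\|u\|^2).$$

**Lemma 7** *For strictly feasible $x$ near $x^*$ and $0\le t\le1$,*

$$X(x+td)=X-t(XK+K^\top X)+t\rho\,(I+O(t+\|u\|)),\qquad K=\tfrac12\Delta+O(\|u\|).\tag{6}$$

*In particular,*

$$X_{ij}(x+td)=(1-ta_{ij})X_{ij}+O(t\|u\|^2).\tag{7}$$

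*For $t\le c$ we also have*

$$X(x+td)\succcurlyeq t\Big(\frac\rho2-Ct\Big(\sum_{j\ge2}X_{jj}+\|u\|^3\Big)\Big)I.\tag{8}$$

*Proof* Let $U=\binom{I}{-S_{11}^{-1}S_{10}}$ and $E_0=\binom I0$. Then $SU=E_0X$ and $DX(x)d=U^\top(DS(x)d)U$. By (5), this equals $\rho U^\top U-XK-K^\top X$ with $K=E_0^\top\bar\Lambda U/2\mu$. Lemmas 4 and 5 and Taylor's formula give (6) and (7).

For (8), put $K'=K-\frac12a_1I$. Completing the square gives
$$(1-ta_1)X-t(XK'+K'^\top X)\succcurlyeq-\frac{t^2}{1-ta_1}K'^\top XK'.$$
The first column of $K'$ is $O(\|u\|)$, and so are its off-diagonal entries. This bounds $\|X^{1/2}K'\|^2$ as required. □

**Lemma 8** *Fix $\bar t\le1$ with $\bar t\alpha<1$. Suppose that $u^0$ is small and $t_0,\dots,t_{k-1}\le\bar t$. Then, uniformly in $k$,*
$$\|u^k\|\le C\|u^0\|\pi_k(\sigma),\qquad \ell(u^k)=\pi_k(\sigma)\big(\ell(u^0)+O(\|u^0\|^2)\big),$$
$$X^k_{ij}=\pi_k(a_{ij})\big(X^0_{ij}+O(\|u^0\|^2)\big)\quad\text{if }a_{ij}<2\sigma-\bar t\sigma^2.$$

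*Proof* A Jordan basis with small off-diagonal entries gives a norm $|\cdot|$ with $|I-tA|\le1-t\sigma$ for $t\le\bar t$. Then $|u^{l+1}|\le(1-t_l\sigma+Ct_l|u^l|)|u^l|$. This gives first $\sum t_l|u^l|\le2|u^0|/\sigma$, and then the first bound.

If $a\le\alpha$ and $a<2\sigma-\bar t\sigma^2$, the ratio $\pi_l(\sigma)^2/\pi_l(a)$ is multiplied by at most $1-ct_l$ at each step. Hence $\sum t_l\pi_l(\sigma)^2/\pi_{l+1}(a)\le C$. Apply this to (7), and to $\ell(u^{l+1})=(1-t_l\sigma)\ell(u^l)+O(t_l\|u^l\|^2)$. □

If all steps are at most $\bar t$ and $|\ell(u^0)|>C\|u^0\|^2$, it follows that $\|u^k\|\asymp\pi_k(\sigma)$. Theorem 1 and Lemma 5 then give $u^k\to0$, and hence $\tau_k\to\infty$.

### 5.2 Jammed sequences

In this subsection $J\ge2$. We call the sequence *jammed* if
$$\sum t_k^2<\infty,\qquad\tau_k\to\infty,\qquad\|u^k\|\asymp e^{-\sigma\tau_k},\qquad X^k_{11}\asymp e^{-a_1\tau_k}.$$
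For such a sequence, $\rho_k\asymp e^{-2\sigma\tau_k}$ and $f_k-f(x^*)\asymp e^{-a_1\tau_k}$. By Lemma 4, for large $k$ the trial step $t_k/\nu$ is rejected because it is not strictly feasible.

Put $\bar a_i=\min(a_i,2\sigma)$, $N=\operatorname{diag}(e^{\bar a_i\tau_k/2})$ and $\hat X^k=NX^kN$. Let $L=\{1,\dots,J\}$ and $H=\{J+1,\dots,p\}$. The set $H$ may be empty. By (7) and Lemma 1, the limit $\Phi_{ij}=\lim X^k_{ij}e^{a_{ij}\tau_k}$ exists whenever $a_{ij}<2\sigma$.

**Lemma 9** *For a jammed sequence, $\hat X^k$ is bounded, and $\hat X^k_{LL}$ tends to $\Phi_{LL}\succcurlyeq0$, whose diagonal is positive. Moreover $\hat X^k_{LH}=O(e^{-\beta\tau_k/2})$, and $\hat X^k_{HH}\succcurlyeq cI$ for large $k$.*

*Proof* Lemma 1 gives $X^k_{ij}=O(e^{-a_{ij}\tau_k}+e^{-2\sigma\tau_k})$. This proves boundedness and the estimate of $\hat X_{LH}$.

For $i\ge2$ we have $\bar a_i>\bar a_1\ge\sigma$, so row $i$ of $X^k$ is $o(e^{-\sigma\tau_k})$. Thus (6) gives
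$$X_{ij}^{k+1}=(1-t_ka_{ij})X^k_{ij}+t_k\rho_k(I_{ij}+o(1)),\qquad i,j\ge2.$$
For $2\le i\le J$, eventually $X^{k+1}_{ii}\ge(1-t_ka_i)X_{ii}^k$, so $\Phi_{ii}>0$. We have $\Phi_{11}>0$ by definition. The claim on $\hat X_{HH}$ follows from Lemma 1(ii). □

Since $|\bar a_i-\bar a_j|\le\sigma$, we have $\hat K=N^{-1}KN=\frac12\Delta+o(1)$. For $t\le t_k/\nu$, equation (6) becomes

$$M(t):=NX(x^k+td^k)N=\hat X-t(\hat X\hat K+\hat K^\top\hat X)+tP,\qquad P=\rho N(I+o(1))N.\tag{9}$$

The matrix $\hat X^{k+1}$ is congruent to $M(t_k)$ by a diagonal matrix $I+O(t_k)$. Let $\delta_k$ be the least eigenvalue of $\hat X^k$, with unit eigenvector $w^k$.

**Proposition 1** *For a jammed sequence, $\Phi_{LL}$ is singular and*
$$c\,k^{-p^2a_1/\beta}\le f_k-f(x^*)\le C\,k^{-a_1/(2\sigma-a_2)}.$$

*Proof* By (8) and Lemma 9, $t_k\ge ce^{-(2\sigma-a_2)\tau_k}$. Hence $e^{(2\sigma-a_2)\tau_k}\ge ck$, which is the upper bound.

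For the lower bound we first show that $\det\hat X^k=O(e^{-\beta\tau_k})$. Lemma 9 gives $v^\top\hat Xv\ge c\|v_H\|^2-Ce^{-\beta\tau_k}\|v\|^2$ for every $v$. Therefore
$$\rho N^2\preccurlyeq C(\hat X+e^{-\beta\tau_k}I).$$

If $\delta_k<e^{-\beta\tau_k}$, testing $M(t_k)$ on $w^k$ gives $\delta_{k+1}=O(e^{-\beta\tau_k})$. The same bound then holds for $\det\hat X^{k+1}$.

Otherwise $\hat X^{-1/2}P\hat X^{-1/2}$ is bounded, and
$$\hat X^{-1/2}M(t)\hat X^{-1/2}=I-tF+O(t),$$
where $F$ is symmetric and independent of $t$, and $\operatorname{tr}F=2\operatorname{tr}\hat K$ is bounded. This matrix is not positive definite at $t_k/\nu$. So its eigenvalues $1+m_i>0$ at $t_k$ satisfy $\min m_i\le-\nu+o(1)$ and $\sum m_i=o(1)$. It follows that $\sum\log(1+m_i)\le-\nu^2/2+o(1)$. Thus $e^{\beta\tau_k}\det\hat X^k$ decreases in this case, for large $k$. The two cases prove the claim.

Consequently $\delta_k=O(e^{-\beta\tau_k/p})$. By Lemma 9 the least eigenvalue of $\hat X^k_{LL}$ obeys the same bound, so $\Phi_{LL}$ is singular.

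By Lemma 1(i), $\hat X^k_{LL}$ is the entrywise product of $\Phi_{LL}$ and $\mathcal K$, up to $O(e^{-\beta\tau_k})$. By Lemma 2 and Schur's theorem, this product dominates $cR_k^{J-1}\operatorname{diag}(\Phi_{ii})$. Hence $R_k=O(e^{-\beta\tau_k/p^2})$.

Choose $l$ with $1\le\tau_k-\tau_l\le2$. The Cauchy-Schwarz inequality gives $1\le kR_l\le Cke^{-\beta\tau_k/p^2}$, which is the lower bound. □

By Assumption 4, exactly one of $a_J$ and $a_{J+1}$ is at distance $\beta$ from $2\sigma$. If it is $a_{J+1}$, then $a_{i,J+1}<2\sigma$ for all $i\in L$.

**Proposition 2** *Let the sequence be jammed, with $\ker\Phi_{LL}$ spanned by a unit vector $w$. Suppose that either $\beta=2\sigma-a_J$ and $w_J\ne0$, or $\beta=a_{J+1}-2\sigma$ and $\sum_i\Phi_{J+1,i}w_i\ne0$. Then*

$$t_k\asymp k^{-1},\qquad\|x^k-x^*\|\asymp k^{-\sigma/\beta},\qquad f_k-f(x^*)\asymp k^{-a_1/\beta}.\tag{10}$$

*Proof* We have $\delta_k\to0$, the other eigenvalues of $\hat X^k$ stay away from zero, and we may take $w^k\to(w,0)$. Put
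$$\varepsilon_k=\rho\|Nw^k\|^2\asymp\sum_{i\in L}e^{-(2\sigma-a_i)\tau_k}(w_i^k)^2+\|w_H^k\|^2.$$
Since $w^k_H=-(\hat X_{HH}-\delta_kI)^{-1}\hat X_{HL}w^k_L$, both terms are $O(e^{-\beta\tau_k})$. Under the first hypothesis, the first term has exactly this order. Under the second, the second term does, because $\hat X_{J+1,i}=(\Phi_{J+1,i}+o(1))e^{-\beta\tau_k/2}$. Thus $\varepsilon_k\asymp e^{-\beta\tau_k}$.

Write (9) as $M(t)=\hat X+tV$. The matrix $V$ is bounded, and
$$w^{k\top}Vw^k=O(\delta_k)+\varepsilon_k(1+o(1)),\qquad Vw^k=-\hat X\hat Kw^k+o(1).$$
The second order expansion of a simple eigenvalue gives
$$\lambda_{\min}(M(t))=\delta_k(1+o(1))+\varepsilon_kt(1+o(1))-gt^2(1+o(1)),$$
where $g=\frac14w^\top\Delta_{LL}\Phi_{LL}\Delta_{LL}w$. If $g=0$, then $w$ is an eigenvector of $\Delta_{LL}$, and hence a coordinate vector. This contradicts $\Phi_{ii}>0$. So $g>0$.

Lemma 3 now gives $\delta_{k+1}\le(1-c)\delta_k+Ce^{-2\beta\tau_k}$. As $t_k\to0$, we get $\delta_k=O(e^{-2\beta\tau_k})$. The same lemma then yields $t_k\asymp e^{-\beta\tau_k}$. Hence $e^{\beta\tau_{k+1}}-e^{\beta\tau_k}\asymp1$ and $e^{\beta\tau_k}\asymp k$. □

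### 5.3 The threshold

**Theorem 2** *In the setting of this section, let Assumption 4 hold.*

*(i) If $a_2<2\sigma$, every neighborhood of $x^*$ contains a nonempty open set of starting points for which (10) holds.*

*(ii) If $\alpha<1$ and $a_2<2\sigma-\sigma^2$, the bounds of Proposition 1 hold for a set of starting points of density one at $x^*$. If also $\beta=2\sigma-a_2$, as is the case when $p=2$, then (10) holds on that set.*

*(iii) If $\alpha<1$ and $a_2>2\sigma$, then $\inf t_k>0$ and $x^k\to x^*$ R-linearly, for a set of starting points of density one at $x^*$.*

*Proof* For (ii) and (iii), take $\bar t=1$ in Lemma 8. Start near $x^*$, at a point where $|\ell(u^0)|$ and $|X^0_{12}|$ exceed $C\|u^0\|^2$. Both functions have nonzero gradient at $x^*$, so these points have density one. We have $\|u^k\|\asymp\pi_k(\sigma)\to0$.

*Part (ii).* Lemma 8 gives $|X_{12}^k|\asymp\pi_k(a_{12})$ and $X_{ii}^k=O(\pi_k(a_i))$ for $i=1,2$. Since $X_{12}^2<X_{11}X_{22}$, the products
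$$\prod_{l<k}\frac{(1-a_{12}t_l)^2}{(1-a_1t_l)(1-a_2t_l)}\ge\prod_{l<k}\Big(1+\frac{(a_2-a_1)^2}4t_l^2\Big)$$
are bounded. So $\sum t_l^2<\infty$. Also $X^k_{11}>(X^k_{12})^2/X^k_{22}\ge c\pi_k(a_1)$. The sequence is jammed, and Proposition 1 applies.

If $\beta=2\sigma-a_2$, then $J=2$. A singular matrix of order two with positive diagonal has a one-dimensional kernel, with $w_2\neq0$. So Proposition 2 applies.

*Part (iii).* For $j\ge2$, the ratio $y_k=X^k_{jj}/\pi_k(\sigma)^2$ satisfies $y_{k+1}\le(1-t_k(a_j-2\sigma))y_k+Ct_k$, by (7). So it is bounded. Then (8) and Lemma 4 give $t_k\ge c$, and $\pi_k(\sigma)$ decreases geometrically.

*Part (i).* Choose $\bar t<1/\alpha$, $\bar t\le 1$, so that $a_{ij}<2\sigma$ implies $a_{ij}<2\sigma-\bar t\sigma^2$. Let $w\in\mathbb R^p$ have entries $J^{-1/2}$ on $L$ and zero on $H$. Let $v$ be the $(J+1)$th coordinate vector, or zero if $J=p$. For small $\epsilon>0$, put
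$$\Xi=I-(1-2\epsilon^2)ww^\top+\epsilon(wv^\top+vw^\top)\succ\tfrac12\epsilon^2I.$$
Take $x^0=x^*+rh$. Here $h$ ranges over a small open ball on which $\|DX(x^*)h-\Xi\|<\epsilon^2/4$ and $\ell$ is bounded away from zero, and $r>0$ is sufficiently small, depending on $\epsilon$ and the ball. These points are strictly feasible and form an open set. The constants below do not depend on $\epsilon$ or $k$.

We show by induction that $R=\sum_{l<k}t_l^2=O(\epsilon^2)$. Suppose that $R\le\epsilon$. Then the previous steps are at most $\bar t$. For $a_{ij}<2\sigma$, Lemma 8 gives

$$X^k_{ij}=r\pi_k(a_{ij})(\Xi_{ij}+O(\epsilon^2)),\qquad\pi_k(a)=e^{-a\tau_k}\big(1-\tfrac12a^2R+O(R^{3/2})\big).\tag{11}$$

Let $\Pi=(I-ww^\top)_{LL}$. By (7), for all $t\le1$, the $LL$ block of $r^{-1}NX(x^k+td^k)N$ is $\Pi-t\Delta_{LL}\circ\Pi+O(\epsilon)$. For $t>0$, the quadratic form of $\Pi-t\Delta_{LL}\circ\Pi$ vanishes at $w_L$, but the matrix maps $w_L$ to $-\frac t2\Pi\Delta_{LL}w_L\ne0$. So it has a negative eigenvalue. By compactness, $t_k$ tends to zero with $\epsilon$, uniformly in $k$.

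Hence (11) also holds at $k+1$, with the small number $R'=R+t_k^2$. Testing $X^{k+1}\succ0$ on the vector with entries $w_i\pi_{k+1}(a_i)^{-1/2}$ gives
$$0<O(\epsilon^2)-\frac{R'}{8J^2}\sum_{i,j\in L}(a_i-a_j)^2+O(R'^{3/2}).$$
So $R'=O(\epsilon^2)$, and in particular $R'\le\epsilon$. This completes the induction.

By (11) and the remark after Lemma 8, the sequence is jammed, and $\Phi_{ij}=r(\Xi_{ij}+O(\epsilon^2))$. The matrix $\Phi_{LL}$ is singular by Proposition 1. Its kernel is therefore spanned by a vector $w'=w_L+O(\epsilon^2)$, and $w_J'\ne0$. If $\beta=a_{J+1}-2\sigma$, then $\sum_i\Phi_{J+1,i}w_i'=r(\epsilon+O(\epsilon^2))\ne0$. Proposition 2 applies in either case. □

Multiplying $B$ and $\mu$ by a common factor divides $A$ by that factor. For a large factor, $\alpha<1$ and $a_2<2\sigma$ implies $a_2<2\sigma-\sigma^2$. Parts (ii) and (iii) then cover all cases. If $\kappa_1>a_1$, the threshold is $z_2=2z_1$ and $a_1/\beta=z_1/\min_j|z_j-2z_1|$.

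**Example 1** Minimize $\frac12\|X-X_0\|^2$ over $X\succcurlyeq0$, with $B=I$ and $\mu=10$. For $X_0=\operatorname{diag}(-2,-3,5)$ we find $a=(0.2,0.3)$ and $\kappa=(0.28,0.32,1/3)$. The objective error is of exact order $k^{-2}$ from a set of starting points of density one. For $X_0=\operatorname{diag}(-2,-5,5)$, part (iii) applies and convergence is linear.

## 6 Updating rules for the multiplier

We now let $B$ and $\Lambda$ vary, on the linear problem

$$\min\operatorname{tr}(ZX)\quad\text{s.t.}\quad X\in\mathbb S^2,\ X\succcurlyeq0,\qquad Z=\operatorname{diag}(z_1,z_2),\ 0<z_1<z_2.\tag{12}$$

We identify $\mathbb S^2$ isometrically with $\mathbb R^3$. Assumption 1 holds, and $X=0$ is a nondegenerate solution. Equation (3) reads $\bar\Lambda=Z+Bd$. The Armijo condition holds for every $t$.

**Theorem 3** *Fix the parameters of the algorithm and the bounds in Assumption 2. Suppose that*
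$$\gamma=\frac{2\lambda^S}{\lambda^I+\lambda^S}\cdot\frac{z_2-z_1}{z_1}<1,$$
*which holds for all bounds if $z_2\le\frac32z_1$. Every neighborhood of the solution of (12) contains a nonempty open set of starting points from which, for every admissible rule,*
$$X^k\to0,\qquad t_k\asymp k^{-1},\qquad f_k\ge c\,k^{-1/(1-\gamma)}.$$
*There is an admissible rule with $f_k\asymp k^{-1/(1-\gamma)}$ on this set.*

*Proof* Let $X$ have eigenvalues $r>s>0$, with eigenvectors $(\cos\theta,\sin\theta)$ and $(-\sin\theta,\cos\theta)$. Put $q=r/\theta^2$ and $\delta=s/(r\theta^2)$. For small $\epsilon$, consider the open set where $\theta,q,\delta\in(0,\epsilon)$.

By Assumption 3, $\Lambda$ has the same eigenvectors, with eigenvalues $\lambda_1,\lambda_2$. Put
$$a=\frac{z_1}{\lambda_1},\qquad g=\frac{z_2-z_1}{\lambda_1+\lambda_2}.$$
Both lie between positive constants, and $2g\le\gamma a$. By Lemmas 4 and 5, $\bar\Lambda=Z+O(r)$ and $\varepsilon:=\rho/(r\theta^2)\asymp q$. Since $r<\theta^2$, equation (5) gives, in the eigenbasis,
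$$X+td=r\begin{pmatrix}1-ta+O(t\theta)&-tg\theta(1+O(\theta))\\-tg\theta(1+O(\theta))&\theta^2\big(\delta(1+O(t))+\varepsilon t\big)\end{pmatrix}.$$

A feasible step has $t^2=O(\epsilon)$. So the accepted step $t$ is small, and $t/\nu$ was rejected. For small arguments, strict feasibility is equivalent to the positivity of
$$\phi(t)=\frac{\det(X+td)}{r^2\theta^2}=(1+O(t))(\delta+\varepsilon t)-g^2t^2(1+O(\theta)).$$
The new values are
$$r^+=r(1-ta+O(t\theta)),\qquad\theta^+=\theta(1-tg+O(t\theta+t^2)),\qquad\delta^+=\phi(t)(1+O(t)).$$
Since $a-2g\ge(1-\gamma)a$, we have $q-q^+\asymp tq$. Lemma 3 gives $\delta^+\le(1-c)\delta+Cq^2$. So the open set is invariant if $\epsilon$ is small.

Also $q^+/q\ge1-O(\sqrt\epsilon)$, so $\delta_k/q_k^2$ is bounded. Lemma 3 now gives $t_k\asymp q_k$. Hence $1/q_{k+1}-1/q_k\asymp1$, and $t_k\asymp q_k\asymp1/k$. In particular $r_k\to0$.

The sums $\sum t_k^2$ and $\sum t_k\theta_k$ are finite, the latter because $\theta-\theta^+\asymp t\theta$. At each step, $\log(\theta^2/r^\gamma)$ changes by
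$$t(\gamma a-2g)+O(t\theta+t^2),$$
whose first term is nonnegative. Thus $\theta_k^2\ge cr_k^\gamma$, and so $r_k^{1-\gamma}\ge cq_k\ge c/k$. As $f_k\asymp r_k$, this is the lower bound.

For $\lambda_1=\lambda^S$ and $\lambda_2=\lambda^I$, the first term vanishes, and the bound is attained. □

Letting $z_2/z_1$ tend to one shows that no admissible rule improves the exponent in Theorem 1. Since $G$ is affine here, the step $2t_k/\nu$ is infeasible although it tends to zero. So the uniform feasible step asserted in [2, Proposition 2] does not exist. In the proof of that proposition, the first term of inequality (66) is not bounded away from zero and need not absorb the second.

Finally we consider Rule 1 of [2], without restarts. It takes the current $\Lambda_0$ as the next $\Lambda$ whenever $\Lambda_0\succcurlyeq\lambda^II$. This rule does not satisfy Assumption 3.

**Theorem 4** *Apply Rule 1 to (12), with an admissible first $\Lambda$ and any matrices $B$ obeying Assumption 2. Suppose that $\lambda^I<z_1$ and $2b^S<(1-\nu)\varphi z_1$. From every $X^0\succ0$ close enough to the solution, $X^k\to0$ and $\|X^{k+3}\|\le C\|X^k\|^2$ for all $k\ge1$.*

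*Proof* Let $r_k=\|X^k\|$, and let $o(1)$ refer to $r_0\to0$. We have $r_1=O(r_0)$. Inductively, $r_k=O(r_0)$ and $\Lambda^k=Z+B^{k-1}d_0^{k-1}=Z+o(1)$ for $k\ge1$. The system (3)–(4) is then uniformly nonsingular, and its solution satisfies
$$d=-X+\rho I+F,\qquad\Lambda\circ F=X\circ(\Lambda-\bar\Lambda).$$
Therefore
$$\|F\|\le(b^S/z_1+o(1))\,r_k\big(\|d^k\|+\|d_0^{k-1}\|\big).$$
The same formulas hold for $d_0$, with $\rho=0$. It follows that $d_0$ and $d$ equal $-X+o(r_k)$. Hence $\Gamma\asymp r_k$, $\rho=(\varphi+o(1))r_k^2$, and
$$r_{k+1}=(1-t_k+o(t_k))r_k\le r_k,$$
which continues the induction. For $k\ge2$ we obtain $\|F\|\le(2b^S/z_1+o(1))r_kr_{k-1}$.

Let $k\ge2$. If $t_k=1$, then $X^{k+1}=\rho I+F$, so $r_{k+1}=O(r_{k-1}^2)$. Otherwise $t_k\le\nu$, so $r_k\le(1+o(1))r_{k+1}/(1-\nu)$. The hypothesis on $b^S$ then gives $\|F\|<\rho$ at iteration $k+1$. The unit step is accepted there, and $r_{k+2}=O(r_k^2)$. In both cases $r_{k+2}=O(r_{k-1}^2)$. □

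The values $B=10^{-6}I$, $\varphi=1$ and $\nu=0.7$, used in [2] for linear problems, satisfy the hypothesis on $b^S$ whenever $z_1\ge10^{-5}$.

## 7 Conclusions

With a commuting multiplier estimate, the worst-case exponent of the algorithm at a nondegenerate solution is one. For constant matrices, a generic spectrum and sufficient damping, the typical local behavior is decided by comparing the second eigenvalue of the scaled multiplier with twice the slowest rate of the linearized iteration. On problem (12), under the hypotheses of Theorems 3 and 4, giving up commutation reduces the iteration count from a power of $1/\epsilon$ to $O(\log\log(1/\epsilon))$.

We have not treated the resonant cases excluded by Assumption 4, nor Rule 1 on general problems. We have also not determined whether jamming causes the particular iteration counts reported in [2].

## References

1. Alizadeh, F., Haeberly, J.P.A., Overton, M.L.: Primal-dual interior-point methods for semidefinite programming: convergence rates, stability and numerical results. SIAM J. Optim. **8**, 746–768 (1998)
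2. Aroztegui, M., Herskovits, J., Roche, J.R., Bazán, E.: A feasible direction interior point algorithm for nonlinear semidefinite programming. Struct. Multidiscip. Optim. **50**, 1019–1035 (2014)
3. Canelas, A., Carrasco, M., López, J.: A feasible direction algorithm for nonlinear second-order cone optimization problems. Optimization Online, preprint 4511 (2014)
4. Dieci, L., Eirola, T.: Positive definiteness in the numerical solution of Riccati differential equations. Numer. Math. **67**, 303–313 (1994)
5. Herskovits, J.: A feasible directions interior point technique for nonlinear optimization. J. Optim. Theory Appl. **99**, 121–146 (1998)
6. Horn, R.A., Johnson, C.R.: Matrix Analysis. Cambridge University Press (1985)
7. Li, J.L., Yang, Z.P., Jian, J.B.: A globally convergent QP-free algorithm for nonlinear semidefinite programming. J. Inequal. Appl. (2017)
8. Muramatsu, M.: Affine scaling algorithm fails for semidefinite programming. Math. Program. **83**, 393–406 (1998)
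9. Muramatsu, M., Vanderbei, R.J.: Primal-dual affine-scaling algorithms fail for semidefinite programming. Math. Oper. Res. **24**, 149–175 (1999)
10. Okuno, T.: Local convergence of primal-dual interior point methods for nonlinear semidefinite optimization using the Monteiro-Tsuchiya family of search directions. arXiv:2009.03020 (2020)
11. Panier, E.R., Tits, A.L., Herskovits, J.: A QP-free, globally convergent, locally superlinearly convergent algorithm for inequality constrained optimization. SIAM J. Control Optim. **26**, 788–811 (1988)
12. Roche, J.R., Herskovits, J., Bazán, E., Zúñiga, A.: A feasible direction algorithm for general nonlinear semidefinite programming. Struct. Multidiscip. Optim. **55**, 1261–1279 (2017)
13. Shapiro, A.: First and second order analysis of nonlinear semidefinite programs. Math. Program. **77**, 301–320 (1997)
14. Yamashita, H., Yabe, H.: Local and superlinear convergence of a primal-dual interior point method for nonlinear semidefinite programming. Math. Program. **132**, 1–30 (2012)
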